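\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the minimal duration of fixed-accuracy sequential estimation in unstable autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies how many observations are needed to estimate the parameters of an AR($p$) process with known noise variance to a prescribed accuracy $1/h$. It treats the whole closed stability region, multiple unit roots included. Let $\tau_0$ be the first time at which the smallest eigenvalue of the observed Fisher information reaches $h$. If the noise has all moments, the least squares estimate computed $b\sqrt h$ steps later, for a suitable constant $b$, has mean square error matrix at most $I/h$. The mean duration is $hc(\theta)+O(\sqrt h)$ uniformly, with an explicit $c(\theta)$, and for Gaussian noise the leading term is locally minimax. For Gaussian noise we also show that an estimate which is exactly $\cN(\theta,I/h)$ for all $\theta\in\R^p$ is never available before $\tau_0$. We construct a randomized one whose duration, in probability, has the order of $\tau_0$ uniformly on the closed region, and is equivalent to $\tau_0$ at each point of the region having a root inside the unit circle. An example shows that the uniform bound behind this result does not extend to explosive processes.
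\end{abstract}

\section{Introduction}

Let the observations obey the autoregressive equation
\begin{equation}\label{model}
x_n=\theta_1x_{n-1}+\dots+\theta_px_{n-p}+\varepsilon_n,\quad n\ge1,\qquad x_0=\dots=x_{1-p}=0.
\end{equation}
The vector $\theta=(\theta_1,\dots,\theta_p)'$ is unknown. The $\varepsilon_n$ are i.i.d.\ with mean zero and known variance, which we take to be $1$. With $X_n=(x_n,\dots,x_{n-p+1})'$ and $e=(1,0,\dots,0)'$, the equation becomes
\[
X_n=AX_{n-1}+e\varepsilon_n,\qquad
A=\begin{pmatrix}\theta_1\ \dots\ \theta_{p-1}&\theta_p\\ I_{p-1}&0\end{pmatrix}.
\]
The least squares estimate (LSE) and the observed Fisher information are
\[
\theta(n)=M_n^{-1}\sum_{k=1}^nX_{k-1}x_k,\qquad M_n=\sum_{k=1}^nX_{k-1}X_{k-1}'.
\]
We write $\lambda_n$ for the smallest eigenvalue of $M_n$. The stability region $\Lambda_p$ consists of those $\theta$ for which all roots of
\[
\cP(z)=z^p-\theta_1z^{p-1}-\dots-\theta_p
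\]
lie in the open unit disc. Its closure $[\Lambda_p]$ admits roots of any multiplicity on the unit circle.

On $\Lambda_p$ the LSE is asymptotically normal. On the boundary both its rate and its limit law depend on the unit roots (Chan and Wei (1988)). For $p=1$ sequential sampling removes the difficulty. Lai and Siegmund (1983) stopped when $M_n$ reaches a level $h$, and proved that the error multiplied by $\sqrt h$ is asymptotically standard normal uniformly on $[-1,1]$. Greenwood and Shiryaev (1992) established asymptotic minimaxity, and Shiryaev and Spokoiny (1997) covered explosive Gaussian processes. In continuous time the same rule gives an exactly normal estimate (Liptser and Shiryaev (2001), Ch.~17).

For $p\ge2$, Galtchouk and Konev (2004, 2008) stopped on the trace of $M_n$. Their proofs require $M_n/\tr M_n$ to approach a nonrandom positive definite matrix, and multiple unit roots are excluded. Modified estimates with guaranteed mean square accuracy were given by Konev and Lai (1995) and Galtchouk and Konev (2001). Konev and Nazarenko (2020) used $p$ stopping times to make a random linear transform of the error exactly normal under Gaussian noise. To our knowledge, no procedure of this kind has been shown to have minimal duration throughout $[\Lambda_p]$, even in order of magnitude.

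This paper concerns the minimal duration under two accuracy requirements:
\begin{gather}
\E_\theta(\theta^*-\theta)(\theta^*-\theta)'\le h^{-1}I\quad\text{for all }\theta\in[\Lambda_p],\label{mse}\\
\sqrt h\,(\theta^*-\theta)\sim\cN(0,I)\quad\text{for all }\theta\in\R^p.\label{exact}
\end{gather}
Both are imposed for the given $h$, not in the limit. The benchmark is
\[
\tau_0=\tau_0(h)=\inf\{n:\lambda_n\ge h\}.
\]
For noise with all moments we show that $\tau_0=hc(\theta)+O(\sqrt h)$ in every $L^k$, uniformly on $[\Lambda_p]$, where $c(\theta)$ is the norm of the Schur--Cohn matrix of $\cP$. A further $O(\sqrt h)$ observations secure \eqref{mse} for the ordinary LSE (Theorem \ref{T1}). For Gaussian noise the term $hc(\theta)$ is locally minimax, and \eqref{exact} forces sampling until $\tau_0$ on almost every path (Theorem \ref{T2}).

The main result, Theorem \ref{T3}, says that this pathwise bound is essentially attained. For Gaussian noise there is a randomized procedure satisfying \eqref{exact} whose duration is at most $(1+\eta)\tau_0+C_\eta\sqrt h$ with probability at least $1-\eta$, for all large $h$ and all $\theta\in[\Lambda_p]$. The proofs rest on an approximate identity for $M_n$ (Lemma \ref{L3}), which remains true when $M_n/\tr M_n$ has a singular or random limit.

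Several devices are borrowed. Extra observations after stopping were used by Simons (1968). Predictable debiasing weights appear in Deshpande et al.\ (2018), and completion of the variance by artificial noise in Ying, Khamaru and Zhang (2023). Lemma \ref{L2} uses the block small-ball method of Simchowitz et al.\ (2018). The successive corrections in the Appendix follow the idea of the Bernoulli factory of Keane and O'Brien (1994).

Section 2 describes the procedures and proves the theorems. Section 3 contains the properties of $M_n$. Section 4 constructs the last stage of the exact procedure.

\section{Sequential estimates. Minimal duration}

A \emph{procedure} is an a.s.\ finite stopping time $\tau$ together with an $\cF_\tau$-measurable estimate $\theta^*$. Here $\cF_n$ is generated by $x_1,\dots,x_n$ and by the auxiliary random variables drawn up to time $n$. These are independent of the observations and have a known law. We use one of two conditions.

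\smallskip
{\bf Condition 1.} All moments of $\varepsilon_1$ are finite.

{\bf Condition 2.} $\varepsilon_1\sim\cN(0,1)$.
\smallskip

Put $\cQ(z)=z^p\cP(1/z)$ and define the Schur--Cohn matrix $\Omega(\theta)$ and the number $c=c(\theta)$ by
\begin{equation}\label{SC}
\sum_{k,l=0}^{p-1}\Omega_{kl}(\theta)w^kz^l=\frac{\cQ(w)\cQ(z)-\cP(w)\cP(z)}{1-wz},\qquad c(\theta)=\|\Omega(\theta)\|.
\end{equation}
The entries of $\Omega$ are quadratic polynomials in $\theta$; for $p=1$, $\Omega=1-\theta_1^2$. The Gohberg--Semencul formula (see Kailath, Vieira and Morf (1978)) states that
\begin{equation}\label{GS}
\Omega(\theta)^{-1}=\sum_{j\ge0}A^jee'(A')^j,\qquad\theta\in\Lambda_p.
\end{equation}
On $[\Lambda_p]$ one has $c(\theta)=0$ exactly when all roots lie on the unit circle. Indeed, in that case $\cP=\pm\cQ$, and otherwise $\Omega_{00}=1-\theta_p^2>0$.

We denote the operator norm by $\|\cdot\|$ and the $L^k(\P_\theta)$ norm by $\|\cdot\|_k$, and set $|u|_H=(u'Hu)^{1/2}$. Constants $C$ depend only on $p$, on the noise law, and on the moment order $k$ when one is present. For $\theta\in[\Lambda_p]$ and $n\ge2$ let
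\begin{gather*}
S_n=\sum_{k=1}^nX_{k-1}\varepsilon_k,\qquad F_n=\sum_{j=0}^{n-1}A^jee'(A')^j,\qquad\Gamma_n=\E_\theta M_n=\sum_{k=0}^{n-1}F_k,\\
\Omega_n=\Big(\sum_{j\ge0}r^{2j}A^jee'(A')^j\Big)^{-1},\qquad r=1-1/n.
\end{gather*}
The first three definitions are also used for all $n\ge0$ and $\theta\in\R^p$. The variables $R_n,Y_n$ and the events $\cE(n,K)$ below are those of Lemmas \ref{L2}--\ref{L4}.

\begin{theorem}\label{T1}
Let Condition 1 hold.

{\rm(i)} For all $k\ge1$, $h\ge1$ and $\theta\in[\Lambda_p]$,
\begin{equation}\label{tau0}
\|\tau_0-hc(\theta)\|_k\le C\sqrt h.
\end{equation}
Moreover, $\P_\theta(\tau_0\le\delta\sqrt h)\le C\delta^2$ whenever $\delta\sqrt h\ge2p$.

{\rm(ii)} There is a number $b$, depending only on $p$ and the noise law, such that for every $h\ge1$ the LSE $\theta(T)$ at the time
\[
T=\tau_0+\lceil b\sqrt h\,\rceil
\]
satisfies \eqref{mse}, and $|\E_\theta T-hc(\theta)|\le C\sqrt h$ on $[\Lambda_p]$.
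\end{theorem}

\begin{proof}
(i) Let $x\ge2p+1$ and $t=\lceil hc+x\sqrt h\rceil$. If $\tau_0>t$, then either $\lambda_t<1$ or, by Lemma \ref{L4},
\[
Y_t\ge t\big(h^{-1/2}-\sqrt{c/t}\,\big)\ge\frac{t-hc}{2\sqrt h}\ge\frac x2.
\]
Hence $\P_\theta(\tau_0>t)\le Cx^{-k}$. Next suppose that $\tau_0\le hc-2x\sqrt h$, and put $t=\lfloor hc-x\sqrt h\rfloor$. Then $t\ge\max(\tau_0,hc/4,2p)$, so that
\[
Y_t\ge t\big(\sqrt{c/t}-h^{-1/2}\big)=\frac{\sqrt t\,(hc-t)}{\sqrt h\,(\sqrt{hc}+\sqrt t)}\ge\frac x3.
\]
This also has probability at most $Cx^{-k}$. As $k$ is arbitrary, \eqref{tau0} follows. For $n=\lfloor\delta\sqrt h\rfloor$, Lemma \ref{L1} provides a unit vector $v$ with $v'\Gamma_nv\le Cn/\|\Omega_n\|\le Cn^2$. Thus $\P_\theta(\tau_0\le n)\le\P_\theta(v'M_nv\ge h)\le C\delta^2$.

(ii) Let $b\ge2p$. Until $b$ is chosen, the constants do not depend on it. Put
\[
n_0=hc+b\sqrt h,\quad\delta=\sqrt h/n_0,\quad n=\lceil2n_0\rceil,\quad\cD=\{|T-n_0|\le n_0/2\}.
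\]
By (i), $\|T-n_0\|_k\le C\sqrt h$ and $\P_\theta(\cD^c)\le C\delta^k$. By Lemma \ref{L1},
\[
h\|\Omega_n\|/n_0\le1-b\delta+C\delta^2,\qquad\|\Gamma_n^{1/2}\Omega_n\|\le C(n\|\Omega_n\|)^{1/2}\le C/\delta.
\]
Fix a unit vector $u$ and let $\xi=u'\Omega_nS_{T\wedge n}$. Lemma \ref{L3} gives $\|\xi\|_4\le C/\delta$ and
\begin{equation}\label{main}
\delta^2\E_\theta\xi^2=\delta^2\E_\theta u'\Omega_nM_{T\wedge n}\Omega_nu
\le\delta^2\|\Omega_n\|\E_\theta T+C\delta\le1-b\delta+C\delta.
\end{equation}
On $\cD$, by Lemma \ref{L4},
\[
|\sqrt h\,u'(\theta(T)-\theta)-\delta\xi|\le2\delta|\xi|\,|T-n_0|/n_0+2\delta Y_n,
\]
and the right side has $L^2$ norm at most $C\delta$.

On $\{2^{j-1}<T\le2^j\}$ we have $\sqrt h\,|\theta(T)-\theta|\le|M_T^{-1/2}S_T|\le Y_{2^j}$. Therefore
\[
\E_\theta\one_{\cD^c}h|\theta(T)-\theta|^2\le C\sum_j\P_\theta(\cD^c,\,2^{j-1}<T\le2^j)^{1/2}\le C\delta^2.
\]
Here the terms with $\sqrt h\le2^j\le4n_0$ number at most $3+\log_2(1/\delta)$ and are each at most $C\delta^3$; the later terms are at most $C(\sqrt h/2^j)^3$. Together with \eqref{main} this yields
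\[
h\,\E_\theta\big(u'(\theta(T)-\theta)\big)^2\le1-b\delta+C_1\delta.
\]
Take $b=\max(C_1,2p)$. The bound on $\E_\theta T$ follows from (i).
\end{proof}

We turn to lower bounds.

\begin{theorem}\label{T2}
Let Condition 2 hold.

{\rm(i)} If a procedure satisfies \eqref{exact}, then $\tau\ge\tau_0$ $\P_\theta$-a.s.\ for every $\theta\in\R^p$.

{\rm(ii)} If procedures $(\tau_h,\theta_h^*)$ satisfy \eqref{mse}, then for every $\theta^0\in[\Lambda_p]$ and every neighbourhood $\mathcal U$ of $\theta^0$ in $[\Lambda_p]$,
\[
\liminf_{h\to\infty}h^{-1}\sup_{\theta\in\mathcal U}\E_\theta\tau_h\ge c(\theta^0).
\]
\end{theorem}

\begin{proof}
(i) If the assertion fails at $\theta$, there are a unit vector $u$ and numbers $h'<h$ and $R$ for which the event
\[
\cD=\{u'M_\tau u\le h',\ |S_\tau|\le R,\ |\theta^*-\theta|\le R\}
\]
has positive probability. The density of $\P_{\theta+su}$ with respect to $\P_\theta$ on $\cF_\tau$ is $\exp(su'S_\tau-s^2u'M_\tau u/2)$. By \eqref{exact}, for $s>R$,
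\[
\P_\theta(\cD)\exp(-sR-s^2h'/2)\le\P_{\theta+su}(\cD)\le\exp(-h(s-R)^2/2).
\]
This is impossible for large $s$.

(ii) Since $c$ is continuous, we may assume $\theta^0\in\Lambda_p$. For a bounded stopping time $\tau$ and $\theta\in\Lambda_p$,
\[
\E_\theta M_\tau\le\E_\theta\sum_{k=1}^\tau X_kX_k'=A(\E_\theta M_\tau)A'+ee'\,\E_\theta\tau.
\]
Iteration and \eqref{GS} give $\E_\theta M_\tau\le\Omega(\theta)^{-1}\E_\theta\tau$. Monotone convergence extends this to all $\tau$.

Let $u$ be a unit eigenvector of $\Omega(\theta^0)$ for the eigenvalue $c(\theta^0)$. Consider a segment $\theta=\theta^0+su$, $|s|\le\delta$, in $\mathcal U\cap\Lambda_p$. We may suppose that $\E_\theta\tau_h$ is bounded on it. The score for $s$ is $u'S_{\tau_h}$, with mean zero and variance $u'\E_\theta M_{\tau_h}u$. The van Trees inequality (Gill and Levit (1995)) bounds the reciprocal of the Bayes quadratic risk by the average Fisher information plus the information of the prior. For the prior $\delta^{-1}\cos^2(\pi s/2\delta)$ it gives
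\[
h\le\sup_{|s|\le\delta}\big(u'\Omega(\theta)^{-1}u\;\E_\theta\tau_h\big)+\pi^2/\delta^2.
\]
Let $h\to\infty$ and then $\delta\to0$.
\end{proof}

We now define a procedure that satisfies \eqref{exact}. It depends on $h\ge1$ and on an integer $i_0\ge1$.

\emph{Stage 1.} Put $m_i=2^i\lceil\sqrt h\,\rceil$ and $y_i=h/\lambda_{m_i}$. Observe the process up to the time $m=m_\iota$, where
\[
\iota=\min\{i\ge i_0:y_i\le i\}.
\]
Set $q=\lceil y_\iota\rceil+2$ and $t_1=(q+1)m$. Note that $q\le\iota+2$.

\emph{Stage 2.} For $m<k\le t_1$ put $w_k=q^{-1}M_m^{-1}X_{k-1}$, as long as this keeps
\begin{equation}\label{budget}
h\sum_{l\le k}w_lw_l'\le\frac{\iota+1}{\iota+2}\,I.
\end{equation}
From the first $k$ at which \eqref{budget} would fail, and for $k\notin(m,t_1]$, put $w_k=0$. The weights are predictable. Define
\[
B=I-\sum_kw_kX_{k-1}',\qquad V=h^{-1}I-\sum_kw_kw_k',\qquad W=V^{-1/2}B.
\]

\emph{Stage 3.} Continue sampling by the rule of Proposition \ref{P}, with the data $(m,\iota,q,W)$. The rule ends at a time $\tau$ and returns a vector $Z$. Under Condition 2, $Z$ has the conditional law $\cN(W\theta,I)$ given $\cF_{t_1}$. The estimate is
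\[
\theta^*=\sum_kw_kx_k+V^{1/2}Z.
\]

\begin{theorem}\label{T3}
{\rm(i)} Under Condition 2, $\tau$ is a.s.\ finite for every $\theta\in\R^p$, and $\theta^*$ satisfies \eqref{exact}.

{\rm(ii)} Let Condition 2 hold and $i_0=1$. For every $\eta>0$ there is $C_\eta$ such that for all $h\ge C_\eta$
\begin{equation}\label{opt}
\inf_{\theta\in[\Lambda_p]}\P_\theta\big(\tau_0\le\tau\le(1+\eta)\tau_0+C_\eta\sqrt h\,\big)\ge1-\eta.
\end{equation}
As $h\to\infty$, the ratio $\tau/\tau_0$ is bounded in probability uniformly on $[\Lambda_p]$. It tends to $1$ in probability along any $\theta_h\in[\Lambda_p]$ with $\sqrt h\,c(\theta_h)\to\infty$, in particular at every $\theta\in[\Lambda_p]$ having a root inside the unit circle.

{\rm(iii)} Let only Condition 1 hold, and let $i_0=i_0(h)\to\infty$, however slowly. With $\Phi_p$ the distribution function of $\cN(0,I)$,
\[
\lim_{h\to\infty}\sup_{\theta\in[\Lambda_p]}\sup_{t\in\R^p}\big|\P_\theta\big(\tau<\infty,\ \sqrt h\,(\theta^*-\theta)\le t\big)-\Phi_p(t)\big|=0.
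\]
Moreover, $\tau\le(1+24/i_0)hc(\theta)+(i_0+4)m_{i_0}$ with probability tending to $1$ uniformly on $[\Lambda_p]$.
\end{theorem}

\begin{proof}
(i) The index $\iota$ is finite by \eqref{lags}, and $\tau$ is finite by Proposition \ref{P}(a). Substitution of \eqref{model} gives
\begin{equation}\label{err}
\theta^*-\theta=\sum_kw_k\varepsilon_k+V^{1/2}(Z-W\theta).
\end{equation}
Fix $u\in\R^p$, and put $\xi_k=\sqrt h\,u'w_k$ and $\Pi_n=\exp\sum_{k\le n}(\mathrm i\xi_k\varepsilon_k+\xi_k^2/2)$. Since $\sum\xi_k^2\le|u|^2$, the sequence $\Pi_n$ is bounded. For any $\zeta\sim\cN(0,I)$ independent of $\cF_{t_1}$,
\begin{equation}\label{cf}
\E_\theta\exp\Big\{\mathrm i\sqrt h\,u'\Big(\sum_kw_k\varepsilon_k+V^{1/2}\zeta\Big)\Big\}=\exp(-|u|^2/2)\,\E_\theta\Pi_\infty.
\end{equation}
Under Condition 2 we can take $\zeta=Z-W\theta$, and $\Pi_n$ is a martingale. This proves (i).

\emph{An estimate for large $\iota$.} Assume Condition 1 and $\theta\in[\Lambda_p]$. For a given $i$ write $K=i+4$, $m=m_i$, $n=Km$, $M=M_m$ and
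\[
G_i=\cE(m,K)\cap\{R_n\le K\}.
\]
Below, $i$ is large in a sense independent of $h$ and $\theta$. By Lemmas \ref{L2} and \ref{L3}, $\P_\theta(G_i^c)\le Ci^{-2}$. On $G_i$ we have $\Gamma_n\le K^CM$ and $M_n\le K^CM$, so Lemma \ref{L3} gives
\begin{equation}\label{Gi}
\max_{t\le n}\|(\Omega_nM_t-tI)M^{-1/2}\|\le K^C,\qquad\big|\sqrt{y_i}-\sqrt{hc/m_i}\,\big|\le K^C2^{-i}.
\end{equation}

Suppose that $G_i$ occurs and $\iota=i$. First form the weights without the restriction \eqref{budget}, and put $N=M_{t_1}-M$. Then $B=I-M^{-1}N/q$, and
\[
qm\,BM^{-1/2}=(qmI-\Omega_nN)M^{-1/2}+(\Omega_nM-mI)M^{-1/2}\cdot M^{-1/2}NM^{-1/2}.
\]
By \eqref{Gi}, $\sqrt h\,\|BM^{-1/2}\|\le K^C2^{-i}$. Since $\sum w_kw_k'=(I-B)M^{-1}/q$,
\[
h\Big\|\sum_kw_kw_k'\Big\|\le\frac{y_i}q+K^C2^{-i}\sqrt{y_i}\le\frac{i+1}{i+2}.
\]
So \eqref{budget} is never violated, and these are the actual weights. As $V^{-1}\le(i+2)hI$, we obtain
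\begin{equation}\label{small}
W'W\le2^{-i}M_m\quad\text{on }G_i\cap\{\iota=i\}.
\end{equation}
The second bound in \eqref{Gi} gives $y_i\le hc/m+1$, whence $(q+2)m\le hc+6m$. If also $i>i_0$ and $G_{i-1}$ occurs, then $y_{i-1}>i-1$ implies $hc/m_{i-1}\ge i/2$. In that case
\begin{equation}\label{dur}
t_1+m\le(1+24/i)\,hc.
\end{equation}

(ii) Fix a large integer $i_1$. By \eqref{small}, \eqref{dur} and Proposition \ref{P}(b),
\[
\P_\theta\big(\iota\ge i_1,\ \tau>(1+24/i_1)hc\big)\le C/i_1+\sup_{i\ge i_1}\gamma_i,
\]
which is small when $i_1$ is large.

Now let $\iota=i<i_1$, and take any $K\ge i_1+4$. Here $hI\le iM_m$ and $B=I-M_m^{-1}N^\circ/q$ with $0\le N^\circ\le M_{t_1}$. On $\cE(m_i,K)$, therefore,
\[
W'W\le i(i+2)B'M_mB\le i(i+2)K^{4\nu}M_m.
\]
Only finitely many pairs $(i,q)$ occur. Choose $K$ large and apply Lemma \ref{L2} and Proposition \ref{P}(c) to each pair. It follows that $\P_\theta(\iota<i_1,\ \tau>C'\sqrt h)$ is uniformly as small as desired for large $C'$ and $h$. Now \eqref{tau0} and Theorem \ref{T2}(i) give \eqref{opt}. The assertions on $\tau/\tau_0$ follow from \eqref{opt} and Theorem \ref{T1}(i).

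(iii) All limits in this part are uniform on $[\Lambda_p]$. With probability tending to $1$, all $G_i$ with $i\ge i_0$ occur, and Stage 3 ends at $t_1+m$ as described in Proposition \ref{P}(b). The bound on $\tau$ follows from \eqref{dur} if $\iota>i_0$, and from $q\le i_0+2$ otherwise.

On $G_i\cap\{\iota=i\}$, with $K=i+4$ and $n=Km_i$, \eqref{small} and the definition of $w_k$ give
\[
|W(\hat\theta-\theta)|\le K^C2^{-i/2},\qquad\sqrt h\max_k|w_k|\le K^C\max_{k<n}|\Gamma_n^{-1/2}X_k|.
\]
Since $F_k\le C\Gamma_n/n$, the last maximum has fourth moment at most $C/n\le C2^{-i}$. Summing over $i\ge i_0$, we find that $Z-W\theta-\zeta\to0$ and $\max_k|\xi_k|\to0$ in probability, where $\zeta$ is the vector in Proposition \ref{P}(b). Recall that $\sum\xi_k^2\le|u|^2$. Expansion of each increment of $\Pi_n$ gives
\[
|\E_\theta\Pi_\infty-1|\le C_u\E_\theta\sum_k|\xi_k|^3\le C_u|u|^2\,\E_\theta\max_k|\xi_k|\to0.
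\]
By \eqref{err} and \eqref{cf}, $\sqrt h(\theta^*-\theta_h)$ converges in law to $\cN(0,I)$ along every sequence $\theta_h\in[\Lambda_p]$. Continuity of $\Phi_p$ completes the proof.
\end{proof}

\begin{remark}
Under Condition 2, apply Proposition \ref{P} with $m=n>p$, $i=1$, $q=0$ and $W=M_n^{1/2}$, and put $\tilde\theta=W^{-1}Z$. Then $M_n^{1/2}(\tilde\theta-\theta)$ is exactly $\cN(0,I)$ for every $\theta\in\R^p$. The number of observations is $O(n)$ in probability, uniformly on $[\Lambda_p]$. Exact normality is thus compatible with the full rate of the LSE in every direction.
\end{remark}

\begin{remark}
Two questions are left open. When all roots lie on the unit circle, the duration has the optimal order $\sqrt h$ under \eqref{exact}, but we do not find the best constant. Also, \eqref{opt} is a bound in probability. We prove nothing about the mean duration of Stage 3, which may be infinite.
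\end{remark}

\begin{example}
No procedures with property \eqref{exact} satisfy \eqref{opt} on a neighbourhood of the explosive point $(2,0)'$. Let $p=2$ and let Condition 2 hold. Put $n=\lfloor6h\rfloor$ and $\theta=(\rho,0)'$, with $\rho$ in the grid
\[
\{2+jn2^{-n}:\ 0\le j\le2^{n/2}/n\}.
\]
All estimates below are uniform over the grid. We have $v'X_k=v_1\varepsilon_k+(\rho v_1+v_2)x_{k-1}$. The sum $\sum_{k<n}x_{k-1}^2$ has exact order $4^n$ in probability, and $\sum_{k<n}\varepsilon_kx_{k-1}=O_P(2^n)$. Hence $\lambda_n/n\to1/5$. The same holds with $n$ replaced by any fixed multiple of $h$, so $\tau_0/h\to5$ in probability.

We claim that nevertheless $\min_\rho\P_\theta(\tau\le n)\to0$. Put $\bar\theta=(4,-4)'$. Then
\[
(\bar\theta-\theta)'X_k=(4-\rho)\varepsilon_k-(\rho-2)^2x_{k-1},
\]
so that $\log d\P_{\bar\theta}/d\P_\theta=-2n+O_P(\sqrt n)$ on $\cF_n$. The events
\[
\{\tau\le n,\ |\theta^*-(2,0)'|\le h^{-1/4},\ |x_n/x_{n-1}-\rho|<n2^{-n-1}\}
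\]
are disjoint for different $\rho$. If the claim fails, then along a subsequence each has probability bounded away from zero under its own $\theta$. Changing measure and summing over the grid, we get
\[
\P_{\bar\theta}\big(|\theta^*-(2,0)'|\le h^{-1/4}\big)\ge\exp\{-(12-3\log2)h+o(h)\}.
\]
By \eqref{exact} the left side is at most $\exp\{-10h+o(h)\}$. Since $12-3\log2<10$, this is a contradiction.
\end{example}

\section{Auxiliary propositions}

We begin with a bound valid for all $\theta\in\R^p$ and any initial state. For $k\ge p$ the vector $E_k=(\varepsilon_k,\dots,\varepsilon_{k-p+1})'$ equals $X_k-\sum_j\theta_jX_{k-j}$. By the triangle inequality and the law of large numbers,
\begin{equation}\label{lags}
\Big(1+\sum_j|\theta_j|\Big)^2\frac{M_n}n\ge\frac1n\sum_{k=p}^{n-1}E_kE_k'\to I\quad\text{a.s.}
\end{equation}

In the rest of this section $\theta\in[\Lambda_p]$, Condition 1 holds, and the moment order $k$ is arbitrary. By the Marcinkiewicz--Zygmund inequality, $\|\xi\|_k\le C\|\xi\|_2$ for every affine function $\xi$ of the noise. By Minkowski's inequality, any sum $Q$ of squares of such functions satisfies
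\begin{equation}\label{sq}
\|Q\|_k\le C\,\E_\theta Q.
\end{equation}

\begin{lemma}\label{L1}
For $n\ge m\ge2p$, with constants depending only on $p$,
\[
\frac nm\Gamma_m\le\Gamma_n\le C\Big(\frac nm\Big)^C\Gamma_m,\qquad\|\Omega_n-\Omega(\theta)\|\le\frac Cn,\qquad\|\Omega_n\|\ge\frac1n.
\]
Each of the matrices $\Gamma_n$, $nF_n$, $n\Omega_n^{-1}$ is at most $C$ times any other, and $C^{-1}nI\le\Gamma_n\le Cn^CI$.
\end{lemma}

\begin{proof}
The $F_j$ increase, and so do their averages $\Gamma_n/n$. Let $s\ge p$ and $l=\lfloor s/p\rfloor\ge s/2p$. The characteristic polynomial of $A^l$ has coefficients bounded by $2^p$. By the Cayley--Hamilton theorem,
\[
(v'A^je)^2\le p4^p\sum_{i=1}^p(v'A^{j-il}e)^2,\qquad s\le j<s+l.
\]
Summation gives $F_{s+l}\le CF_s$. By iteration, $F_n\le C(n/s)^CF_s$ for $n\ge s\ge p$. The growth bound and the comparisons now follow from
\[
\frac n2F_{\lfloor n/2\rfloor}\le\Gamma_n\le nF_n,\qquad\frac1{16}F_n\le\Omega_n^{-1}=(1-r^2)\sum_{j\ge1}r^{2j-2}F_j\le CF_n.
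\]
The matrix $(e,Ae,\dots,A^{p-1}e)$ is triangular with unit diagonal. So $\Gamma_{2p}$ is positive definite and continuous on the compact set $[\Lambda_p]$, which gives the last assertion.

Let $\theta^r=(r\theta_1,\dots,r^p\theta_p)'\in\Lambda_p$ and $D=\operatorname{diag}(1,r^{-1},\dots,r^{1-p})$. The companion matrix of $\theta^r$ is $A_r=rDAD^{-1}$. By \eqref{GS},
\begin{equation}\label{damp}
\Omega_n=D\,\Omega(\theta^r)D.
\end{equation}
This is within $C/n$ of $\Omega(\theta)$, and its first entry is $1-r^{2p}\theta_p^2\ge1/n$.
\end{proof}

\begin{lemma}\label{L2}
There is an integer $\nu=\nu(p)$ with the following property. For integers $n$ and $K\ge2$, let $\cE(n,K)$ be the event that
\[
K^{-\nu}\Gamma_n\le M_t-M_s\le K^\nu\Gamma_n\quad\text{whenever }0\le s<t\le Kn,\ t-s\ge n/K.
\]
If $n\ge K^\nu$, then $\P_\theta(\cE(n,K)^c)\le CK^{-k}$.
\end{lemma}

\begin{proof}
Divide $(0,Kn]$ into at most $4K^2$ cells of length $l=\lfloor n/2K\rfloor$ and a remainder. Every interval $(s,t]$ in the statement contains a cell. Each cell contains $K$ disjoint pieces of length $l'=\lfloor l/K\rfloor$, and $l'\ge n/8K^2\ge2p$ if $\nu$ is large. By Lemma \ref{L1} there is $a=a(p)$ such that $K\Gamma_{Kn}\le K^a\Gamma_n$ and $\Gamma_{l'}\ge K^{-a}\Gamma_n$. By \eqref{sq}, applied to $\tr(\Gamma_{Kn}^{-1}M_{Kn})$, we have $M_{Kn}\le K^a\Gamma_n$ outside an event of probability $CK^{-k}$.

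Fix $v$ with $v'\Gamma_nv=1$. Given the past at the start of a piece, the increment of $v'M_tv$ over that piece has mean at least $v'\Gamma_{l'}v\ge K^{-a}$. By \eqref{sq} and the Paley--Zygmund inequality, it is at least $K^{-a}/2$ with conditional probability at least $1/C$. So the increment over a cell is below $K^{-a}/2$ with probability at most $\exp(-K/C)$.

Apply this to all cells and to all $v$ in a $K^{-2a}/8$-net of the $|\cdot|_{\Gamma_n}$-unit sphere. The net can be chosen with at most $K^C$ points. When $M_{Kn}\le K^a\Gamma_n$, passing to the nearest point of the net changes an increment by at most $K^{-a}/4$. Thus every cell contributes at least $K^{-a}\Gamma_n/4$, outside a further event of probability $K^C\exp(-K/C)$.
\end{proof}

The next lemma says that $\Omega_nM_t$ equals $tI$ up to an error of the size of $\Gamma_n^{1/2}$, whatever the configuration of the roots.

\begin{lemma}\label{L3}
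For $n\ge2p$ the variable
\[
R_n=\max_{t\le n}\Big(\|(\Omega_nM_t-tI)\Gamma_n^{-1/2}\|+|\Gamma_n^{-1/2}S_t|\Big)
\]
satisfies $\|R_n\|_k\le C$. If $t\le n$ and $\Gamma_n\le\chi M_t$ for a number $\chi$, then
\begin{equation}\label{lam}
\big|\lambda_t^{-1/2}-\sqrt{c/t}\,\big|\le(R_n\sqrt\chi+C)/t.
\end{equation}
\end{lemma}

\begin{proof}
The term containing $S_t$ is bounded by the inequalities of Burkholder and Minkowski, since $\E_\theta\tr(\Gamma_n^{-1}M_n)=p$. For the other term fix $u,v$ with $|u|=1$ and $v'\Gamma_nv=1$. Put
\[
\alpha_j=r^ju'\Omega_nA^je,\qquad\beta_j=r^jv'A^je.
\]
Then $\sum\alpha_j\beta_j=u'v$ and $\sum\beta_j^2=v'\Omega_n^{-1}v\le C/n$.

Let $\cP_r,\cQ_r$ be the polynomials of $\theta^r$. By \eqref{damp}, $\alpha_j=(Du)'\Omega(\theta^r)A_r^je$. Also $\sum_jz^jA_r^je=(1,z,\dots,z^{p-1})'/\cQ_r(z)$. Comparing the coefficients of the powers of $w$ in \eqref{SC}, we get
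\[
\alpha(z):=\sum_j\alpha_jz^j=q_1(z)-q_2(z)\,\cP_r(z)/\cQ_r(z),
\]
where $q_1,q_2$ are polynomials of degree less than $p$ with coefficients bounded by $C$. The quotient $\cP_r/\cQ_r=\sum b_jz^j$ is a Blaschke product of degree $p$. On the unit circle it has modulus $1$ and winding number $p$, so $\sum b_j^2=1$ and $\sum jb_j^2=p$. Consequently
\begin{equation}\label{bl}
\sup_{|z|=1}|\alpha(z)|\le C,\qquad\sum_j(j+1)\alpha_j^2\le C.
\end{equation}

For the mean we have
\[
u'(\Omega_n\Gamma_t-tI)v=\sum_{j\ge0}\big[(t-1-j)_+r^{-2j}-t\big]\alpha_j\beta_j.
\]
For $t\le n$ the bracket is at most $C\min(j+1,n)\le C\sqrt{(j+1)n}$ in modulus. By \eqref{bl} and the Cauchy--Schwarz inequality, the sum is bounded by $C$.

For the fluctuation, let $T_1,T_2$ be the lower triangular matrices of order $n-1$ with entries $r^{l-j}\alpha_{j-l}$ and $r^{l-j}\beta_{j-l}$ in position $(j,l)$. With $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{n-1})'$,
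\[
u'\Omega_n(M_t-M_s)v=\varepsilon'T_1'JT_2\varepsilon,
\]
where $J$ is the projection on the coordinates $s\le j<t$. The matrix $T_1$ is conjugate by $\operatorname{diag}(r^j)$ to a Toeplitz matrix with symbol $\alpha$. Since $r^n\ge1/4$, \eqref{bl} gives $\|T_1\|\le C$. In the Hilbert--Schmidt norm,
\[
\|JT_2\|_{HS}^2\le(t-s)\,v'F_nv\le C(t-s)/n.
\]
Whittle's (1960) inequality states that $\|\varepsilon'H\varepsilon-\E\varepsilon'H\varepsilon\|_k\le C\|H\|_{HS}$ for $k\ge2$. So the centred increments have $L^k$ norm at most $C\sqrt{(t-s)/n}$. Split $(0,t]$ into dyadic intervals, at most one of each length. For $k>2$ the maximum over $t$ then has $L^k$ norm at most $C\sum_{2^j\le n}(2^j/n)^{1/2-1/k}\le C$. Letting $u$ and $\Gamma_n^{1/2}v$ run through a basis proves $\|R_n\|_k\le C$.

If $\Gamma_n\le\chi M_t$, then $\|\Omega_n-tM_t^{-1}\|\le R_n\sqrt{\chi/\lambda_t}$. Hence
\[
\big|\sqrt{t/\lambda_t}-\|\Omega_n\|^{1/2}\big|\le R_n\sqrt{\chi/t}.
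\]
As $|\,\|\Omega_n\|^{1/2}-\sqrt c\,|\le C/\sqrt n$, this proves \eqref{lam}.
\end{proof}

\begin{lemma}\label{L4}
Let $n\ge2p$. Then $\P_\theta(\lambda_n<1)\le Cn^{-k}$. There is a variable $Y_n$ with $\|Y_n\|_k\le C$ such that, whenever $n/8\le t\le n$ and $\lambda_t\ge1$,
\[
t\big|\lambda_t^{-1/2}-\sqrt{c/t}\,\big|+|t(\theta(t)-\theta)-\Omega_nS_t|+|M_t^{-1/2}S_t|\le Y_n.
\]
\end{lemma}

\begin{proof}
Put $m=\lceil n/8\rceil$ and let $\chi$ be the least number with $\Gamma_n\le\chi(M_m+I)$. By Lemmas \ref{L1} and \ref{L2}, $\chi\le Cn^C$, and $\P_\theta(\chi>CK^\nu)\le CK^{-k}$ for $2\le K\le m^{1/\nu}$ and every $k$. So all moments of $\chi$ are bounded. Since $\lambda_n+1\ge n/(C\chi)$, the first assertion follows.

For $t$ as in the statement, $\Gamma_n\le2\chi M_t$ and
\[
t(\theta(t)-\theta)-\Omega_nS_t=-(\Omega_nM_t-tI)M_t^{-1}S_t.
\]
By Lemma \ref{L3} one can take $Y_n=C(1+\chi)(1+R_n)^2$.
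\end{proof}

\section{Appendix}

Here we construct Stage 3. In Section 2 the following result is applied separately on each of the countably many events that fix $(\iota,q)$.

\begin{proposition}\label{P}
Let $m,i\ge1$ and $0\le q\le i+2$ be integers. Let $t_1=(q+1)m$, and let $W$ be a $p\times p$ matrix determined by $x_1,\dots,x_{t_1}$. There is a randomized rule, not depending on $\theta$, with duration $\tau>t_1$ and output $Z$, which has the following properties.

{\rm(a)} Under Condition 2, for every $\theta\in\R^p$, $\tau<\infty$ a.s., and the law of $Z$ given $\cF_{t_1}$ is $\cN(W\theta,I)$.

{\rm(b)} Let $\theta\in[\Lambda_p]$, $m\ge2p$, and let $i$ exceed a constant depending on $p$. For any noise law, on $\cE(m,i+4)\cap\{W'W\le2^{-i}M_m\}$ one has
\[
\tau=t_1+m,\qquad Z=W\hat\theta+(1+\delta_i)^{-1/2}\zeta
\]
with conditional probability at least $1-\gamma_i$ given $(x_n)$. Here $\hat\theta$ is the LSE from the observations in $(t_1,t_1+m]$, and $\zeta\sim\cN(0,I)$ is independent of $(x_n)$. The numbers $\gamma_i,\delta_i$ depend only on $p$ and $i$, and tend to $0$ as $i\to\infty$.

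{\rm(c)} Under Condition 2, for all $R,\eta>0$ there is $C'=C'(p,i,R,\eta)$ such that
\[
\P_\theta(\tau>C'm,\ W'W\le RM_m)\le\eta\quad\text{for }m\ge C',\ \theta\in[\Lambda_p].
\]
\end{proposition}

The rule works in rounds. Each round produces part of the required law and passes the remainder to the next. Condition 2 is assumed in the three lemmas below, and all expectations are conditional on the past at the start of the round.

Let $\varphi_\theta$ be the density of $\cN(W\theta,I)$. For an integer $L\ge4$ and a matrix $H\ge W'W$, an \emph{$(L,H)$-target} is a measurable function $f$ such that, for all $\theta,\bar\theta,z\in\R^p$,
\[
\int f(\theta,z)\varphi_\theta(z)\,dz=1,\quad L^{-1}\le f\le L,\quad|f(\theta,z)-f(\bar\theta,z)|\le L|\theta-\bar\theta|_H.
\]
A round observes a block of $\ell$ further values. Let $N$ and $S$ be the increments of $M_t$ and $S_t$ over the block, and let $\hat\theta=\theta+N^{-1}S$ be the LSE from the block. A \emph{$(G,U)$-probe} is a choice of $\ell$ and of an event $\cA$, determined by the block and not involving $\theta$, such that
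\[
0<N\le U\ \text{ on }\cA,\qquad\sup_{\theta\in\R^p}\E_\theta\one_\cA\exp|\hat\theta-\theta|_G^2\le2.
\]
The empty event is allowed. Since $\E_\theta\exp(u'S-u'Nu/2)=1$, the first requirement implies
\begin{equation}\label{expo}
\E_\theta\one_\cA\exp(u'S)\le\exp(|u|_U^2/2),\qquad\E_\theta\one_\cA(u'S)^2\le4|u|_U^2.
\end{equation}

\begin{lemma}\label{A1}
For every $L\ge4$ there are a number $\kappa(L)\ge1$ and an integer $L^+>L$ with the following property. Given an $(L,H)$-target $f$ and a $(\kappa(L)H,U)$-probe, put $\delta=1/(pL^2)$ and
\begin{gather*}
\psi(z)=\one_\cA\,(1-2/L)\exp(-\delta|z-W\hat\theta|^2/2)\,f(\hat\theta,z)\varphi_{\hat\theta}(z),\\
g(\theta,z)=\E_\theta\psi(z),\qquad\mu(\theta)=\int g(\theta,z)\,dz.
\end{gather*}
Then $1-3/L\le\int\psi\le1-2/L$ on $\cA$, and the function $f^+$ defined by
\begin{equation}\label{rem}
f\varphi_\theta=g+(1-\mu)f^+\varphi_\theta
\end{equation}
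is an $(L^+,H+U)$-target.
\end{lemma}

\begin{proof}
The exponential factor removes mass at most $L\delta p/2\le1/L$ from the density $f(\hat\theta,\cdot)\varphi_{\hat\theta}$. This gives the bounds on $\int\psi$, and $2/L\le1-\mu\le1$.

Put $y=z-W\hat\theta$, $d=W(\hat\theta-\theta)$ and $\Delta=|\hat\theta-\theta|_H\ge|d|$. Then
\[
\frac{\psi(z)}{\varphi_\theta(z)}=\one_\cA(1-2/L)f(\hat\theta,z)\,\omega,\qquad\omega=\exp\Big(-\frac\delta2|y|^2+y'd+\frac12|d|^2\Big).
\]
Maximizing over $y$, we obtain
\begin{equation}\label{om}
\omega\le\exp(\Delta^2/\delta),\qquad(1+|y+d|)\,\omega\le C_L\exp(2\Delta^2/\delta),
\end{equation}
where $C_L$ depends only on $L$ and $p$. Also $f(\hat\theta,z)\le f(\theta,z)(1+L^2\Delta)$. Choose $\kappa(L)\ge4/\delta$ so large that
\[
(1+L^2x)\exp(x^2/\delta)\le1+(2L)^{-1}\exp(\kappa(L)x^2)\quad\text{for all }x\ge0.
\]
The probe property gives
\[
g/\varphi_\theta\le(1-2/L)(1+1/L)f\le(1-1/L)f.
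\]
Hence $L^{-2}\le f^+\le L^2$. By \eqref{rem}, $\int f^+\varphi_\theta=1$.

It remains to check the Lipschitz condition. The statistic $\psi(z)$ is bounded, and $g(\theta+u,z)=\E_\theta\psi(z)\exp(u'S-u'Nu/2)$. By \eqref{expo} we may differentiate under the expectation. In the direction $u$,
\[
\partial_u\frac g{\varphi_\theta}=\E_\theta\,\frac{\psi(z)}{\varphi_\theta(z)}\big(u'S-(y+d)'Wu\big),\qquad\partial_u\mu=\E_\theta\Big(u'S\int\psi\Big).
\]
By \eqref{expo}, \eqref{om} and the Cauchy--Schwarz inequality, both derivatives are at most $C_L|u|_{H+U}$ in modulus, for all $\theta$ and $z$. Since $f^+=(f-g/\varphi_\theta)/(1-\mu)$, the lemma follows.
\end{proof}

We need two kinds of probe. The first is economical on $[\Lambda_p]$. The second ensures termination at every $\theta\in\R^p$. Both use the method of mixtures (de la Pe\~na, Lai and Shao (2009)).

\begin{lemma}\label{A2}
Let $M>0$ and $D\ge1$ be known at the start of the block. For any $\ell$, the event $\cA=\{M/D\le N\le DM\}$ gives an $(M/(4pD^3),DM)$-probe.
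\end{lemma}

\begin{proof}
On $\cA$, $|\hat\theta-\theta|_M^2\le D^2S'M^{-1}S$. Integration of the first bound in \eqref{expo} over $u\sim\cN(0,(2pDM)^{-1})$ gives
\[
\E_\theta\one_\cA\exp\frac{S'M^{-1}S}{4pD}\le\Big(1-\frac1{2p}\Big)^{-p/2}\le2.\qedhere
\]
\end{proof}

\begin{lemma}\label{A3}
For every integer $R\ge1$ there are $\ell$, $\cA$ and $U$ which, from every initial state $X$ with $|X|\le R$, give an $(RI,U)$-probe with $\P_\theta(\cA)\ge1/2$ for $|\theta|\le R$.
\end{lemma}

\begin{proof}
Number the block from $1$, let $\ell>p$, and put $F=F_{\ell-1}$. For $j\le\ell-2$ we have $|F^{-1/2}A^je|\le1$. Expand $X$ in the basis $e,\dots,A^{p-1}e$, and use the Cayley--Hamilton theorem for the next $p$ powers of $A$. For all $\theta\in\R^p$ this gives
\[
\E_\theta\tr(F^{-1}N)\le\beta:=C\ell R^2(1+|\theta|)^C.
\]
As a function of $\varepsilon_1$, $\det(F^{-1}N)$ is a monic polynomial of degree $2p$. It can be below $t^{-2p}$ only if $\varepsilon_1$ is within $1/t$ of one of its roots. This has probability at most $2p/t$. So for $t\ge1$, outside an event of probability $(2p+1)/t$,
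\[
aF\le N\le\beta tF,\qquad a=(\beta t)^{-3p}.
\]
Integration of $\exp(u'S-u'Nu/2)$ over $u\sim\cN(0,(aF)^{-1})$ yields
\[
\E_\theta\det\big(I+(aF)^{-1}N\big)^{-1/2}\exp\big(S'(N+aF)^{-1}S/2\big)=1.
\]
Hence $\P_\theta(S'N^{-1}S\ge y)\le(2p+1)/t+C(\beta t)^C\exp(-y/4)$. Taking $\log t$ to be a small multiple of $y$, we obtain
\begin{equation}\label{tail}
\P_\theta(S'N^{-1}S\ge y)\le C\beta^C\exp(-y/C),\qquad\theta\in\R^p.
\end{equation}

Let $\cA=\{|\hat\theta|\le R+1,\ \sqrt\ell\,I\le N\le U\}$. On $\cA$ we have $S'N^{-1}S\ge\sqrt\ell\,|\hat\theta-\theta|^2$ and $|\hat\theta-\theta|\ge|\theta|-R-1$. The second inequality absorbs the power of $|\theta|$ in \eqref{tail}, so that
\[
\sup_{\theta\in\R^p}\P_\theta(\cA,\ |\hat\theta-\theta|\ge x)\le C_R\,\ell^C\exp(-\sqrt\ell\,x^2/C).
\]
For large $\ell$ this gives the probe property, whatever $U$ is. By \eqref{lags} and \eqref{tail}, the probability that $N\ge\sqrt\ell\,I$ and $|\hat\theta-\theta|\le1$ tends to $1$ uniformly in $|\theta|,|X|\le R$. Fix such an $\ell$ for which it exceeds $3/4$. Then take for $U$ a large multiple of $I$ and use Markov's inequality.
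\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
Let $L_1$ be the largest integer $L\in[4,i+4]$ with $\kappa(L)\le i$, or $4$ if there is none. Put
\[
L_{j+1}=L_j^+,\quad D_j=(i+j+3)^{2\nu},\quad\ell_1=m,\quad\ell_j=\lceil8pjD_j^5\kappa(L_j)\rceil\,\ell_{j-1}.
\]
Start from $f_1\equiv1$ and $H_1=W'W$. Round $j$ receives an $(L_j,H_j)$-target $f_j$ and uses a $(\kappa(L_j)H_j,U_j)$-probe, chosen as follows.

For $j\le m$ the block is $(t_j,t_j+\ell_j]$, where $t_j=(q+1)\ell_j$. These blocks are disjoint. Put $U_j=D_jM_{t_j}$ and
\[
\cA_j=\big\{M_{t_j}>0,\quad M_{t_j}\ge4pD_j^3\kappa(L_j)H_j,\quad M_{t_j}/D_j\le N\le U_j\big\}.
\]
The first two conditions are decided before the block, so Lemma \ref{A2} applies. For $j>m$ the block follows the previous one immediately. It is given by Lemma \ref{A3}, with $R$ the least integer exceeding $j$, $\kappa(L_j)\|H_j\|$ and the norm of the current state.

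After the block, form $\psi$ as in Lemma \ref{A1}. With probability $\int\psi$, stop and draw $Z$ from the density proportional to $\psi$. Otherwise continue with $f_{j+1}=f_j^+$ and $H_{j+1}=H_j+U_j$. The function $f_j^+$ is always computed from the Gaussian model and is known at the start of the block. The true $\theta$ is not used.

(a) For $j>\max(m,|\theta|)$, round $j$ ends the sampling with conditional probability at least $\frac12(1-3/L_j)\ge\frac18$. So the number $J$ of the last round is finite a.s. For a Borel set $\mathcal B$ consider
\[
\one_{\{J<j,\ Z\in\mathcal B\}}+\one_{\{J\ge j\}}\int_{\mathcal B}f_j(\theta,z)\varphi_\theta(z)\,dz,\qquad j\ge1.
\]
By \eqref{rem}, this is a bounded martingale with respect to the histories at the starts of the blocks. Its first term is $\int_{\mathcal B}\varphi_\theta$ and its limit is $\one_{\{Z\in\mathcal B\}}$. This proves (a).

For (b) and (c), note that on $\cE_j=\cE(\ell_j,i+j+3)$, $j\le m$, both $M_{t_j}$ and the matrix $N$ of round $j$ lie between $D_j^{-1/2}\Gamma_{\ell_j}$ and $D_j^{1/2}\Gamma_{\ell_j}$. On this event only the second condition in $\cA_j$ has to be checked.

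(b) For large $i$ we have $4pD_1^3\kappa(L_1)\le2^i$, so $\cA_1$ occurs on the stated event. As $f_1\equiv1$, the function $\psi$ is a constant multiple of the density of $\cN(W\hat\theta,(1+\delta_i)^{-1}I)$, where $\delta_i=1/(pL_1^2)$. Its mass is at least $1-\gamma_i$, where $\gamma_i=3/L_1$. Finally, $L_1\to\infty$ as $i\to\infty$.

(c) Fix $j\ge\max(R,2)$ and let $m\ge(i+j+3)^\nu$. If $W'W\le RM_m$, then $H_j\le2jD_jM_{t_{j-1}}$. On $\cE_{j-1}\cap\cE_j$, Lemma \ref{L1} then gives
\[
M_{t_j}\ge D_j^{-1/2}\frac{\ell_j}{\ell_{j-1}}\Gamma_{\ell_{j-1}}\ge8pjD_j^4\kappa(L_j)M_{t_{j-1}}\ge4pD_j^3\kappa(L_j)H_j,
\]
so $\cA_j$ occurs. By Lemmas \ref{L2} and \ref{A1},
\[
\P_\theta(\tau>t_j+\ell_j,\ W'W\le RM_m)\le C/j+3/L_j.
\]
Choose $j$ so that the right side is below $\eta$. The ratio $(t_j+\ell_j)/m$ is bounded in terms of $p$, $i$ and $j$ alone, and (c) follows.
\end{proof}

\end{document}
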